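# A Short Proof That Probes Find Topics in 0-1 Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The probe algorithm groups the attributes of a 0-1 data set by comparing conditional frequencies. The main theorem of Bingham, Mannila and Seppänen says that in a 0-separable topic model, even with varying topic probabilities, the probe distance between two attributes of one topic tends to zero. We prove this by cancelling one factor from a fraction. The cancellation is known from learning with positive and unlabeled data, and it allows any dependence between the topics. It also gives the distances between topics, and a union bound extends the results approximately to ε-separable models of positive distinctiveness. We show by examples that the accompanying statements of the original paper need corrections.

**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Contingency table analysis; H.2.8 [**Database Management**]: Database Applications—*Data mining*

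**General Terms**

Algorithms, Theory

## 1. INTRODUCTION

Document collections and shopping records are often stored as tables of zeros and ones. The columns of such a table tend to come in groups with a common cause: the subject of a document, for example, makes a whole family of words likely. Such a cause is called a *topic*.

Bingham, Mannila and Seppänen [2] gave a generative model for such data, and proposed finding its topics by clustering the attributes according to their *probe distance*. Their Theorem 1, which we take as their main theorem, explains why this can work. If no two topics share an attribute, then the distances inside a topic vanish as the sample grows, even when the topic probabilities change from row to row.

The only earlier proof we know is the one in [2]. It fixes the topic probabilities, applies a lemma stated without proof, and then passes to a mixture. We prove the full theorem without these stages. The idea is that the rows containing an attribute are a random sample of the rows in which its topic is on. Two attributes of one topic therefore sample the same population. This idea is known from other settings [1, 4]; our observation is that it suffices on its own.

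We also treat the other results of [2] on the probe distance, which do not hold exactly as printed. The formula for the distance between topics has a misprinted index and can fail for dependent topics. The bound for ε-separable models can fail when a topic has large weight. We prove corrected versions of both. Neither problem affects the main theorem.

Section 2 defines the models and Section 3 the algorithm. The proofs are in Section 4 and the counterexamples in Section 5. Section 6 compares the argument with earlier work, and Section 7 concludes.

## 2. TOPIC MODELS

This section restates the models of [2], with all random choices made in advance. We identify an attribute $A$ with the event $A=1$, and write intersections of events as products.

Let $U$ be a finite set of attributes. A row is generated from two families of events. For $i=1,\dots,k$, the event $T_i$ says that topic $i$ is on, and we put $s_i=P(T_i)$. For each topic $i$ and attribute $A$ there is a *coin* $X_{iA}$, an event of probability $q(i,A)$, taken to be empty if $q(i,A)=0$. The coins are mutually independent, and the family of coins is independent of $(T_1,\dots,T_k)$. An attribute occurs when some topic is on and the corresponding coin succeeds:

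$$A=\bigcup_{i=1}^k T_iX_{iA}. \tag{1}$$

The rows of a table are independent and identically distributed.

In the *basic model* of [2], the events $T_i$ are independent. In the *varying-probability model*, each row first draws a vector $\bar s$ of topic probabilities from a finite set, and the $T_i$ are independent given $\bar s$. Our $s_i$ is then the mean of the $i$th coordinate. By a *topic model* we mean (1) with an arbitrary joint distribution of the $T_i$, so both cases are included.

The *weight* of topic $i$ is $w(i)=\sum_{A\in U}q(i,A)$. The model is *ε-separable* if there are disjoint sets $U_1,\dots,U_k\subseteq U$ such that

$$\sum_{A\notin U_i}q(i,A)\le\varepsilon\, w(i)\qquad\text{for every } i.$$

The members of $U_i$ are the *primary attributes* of topic $i$. When $\varepsilon=0$, equation (1) reads $A=T_iX_{iA}$ for $A\in U_i$, and attributes outside all the $U_i$ never occur.

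## 3. THE PROBE ALGORITHM

The *probe distance* between distinct attributes $A$ and $B$ is

$$d(A,B)=\sum_{C\in U\setminus\{A,B\}}\bigl|P(C\mid A)-P(C\mid B)\bigr|.$$

It is defined only when $P(A),P(B)>0$, which we assume whenever we write it. The algorithm computes the empirical version $d_n(A,B)$ from the frequencies in $n$ rows, reading $0/0$ as $0$, and then clusters the attributes.

The frequencies converge by the strong law of large numbers, and $0\le d_n\le |U|$. Hence

$$d_n(A,B)\to d(A,B)\quad\text{almost surely and in mean.} \tag{2}$$

In particular, the infinite-sample expected distance considered in [2] is $d(A,B)$.

## 4. PROPERTIES OF THE PROBE DISTANCE

We first treat 0-separable models, and then view ε-separable models as perturbations of them. The opening lemma says that conditioning on an attribute amounts to conditioning on its topic.

LEMMA 1. *In a 0-separable topic model, let $A\in U_i$ and $P(A)>0$. Then $P(C\mid A)=P(C\mid T_i)$ for every attribute $C\ne A$.*

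PROOF. We have $A=T_iX_{iA}$. The coin $X_{iA}$ does not appear in the expression (1) for $C$, so it is independent of the pair $(T_i,C)$. Thus

$$P(C\mid A)=\frac{q(i,A)\,P(CT_i)}{q(i,A)\,P(T_i)}=P(C\mid T_i).\qquad\square$$

THEOREM 1. *In a 0-separable topic model, with constant, varying or arbitrarily dependent topics, let $A,B\in U_i$ be distinct attributes of positive probability. Then $d_n(A,B)\to0$ almost surely and in mean.*

PROOF. By Lemma 1, each term of $d(A,B)$ is $|P(C\mid T_i)-P(C\mid T_i)|=0$. Now apply (2). □

This completes the proof of the main theorem. It contains both Theorem 1 and Lemma 1 of [2].

The same identity gives the distance between attributes of different topics.

THEOREM 2. *In a 0-separable topic model, let $A\in U_i$ and $B\in U_j$ have positive probability, where $i\ne j$. Then*

$$d(A,B)=\sum_{l=1}^k\bigl|P(T_l\mid T_i)-P(T_l\mid T_j)\bigr|\sum_{C\in U_l\setminus\{A,B\}}q(l,C). \tag{3}$$

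*If the topics are pairwise independent, as in the basic model, then*

$$d(A,B)=(1-s_i)\bigl(w(i)-q(i,A)\bigr)+(1-s_j)\bigl(w(j)-q(j,B)\bigr). \tag{4}$$

PROOF. A probe $C\in U_l$ equals $T_lX_{lC}$, so Lemma 1 gives $P(C\mid A)=q(l,C)P(T_l\mid T_i)$, and likewise for $B$. Summing over the probes gives (3). Under pairwise independence, the absolute value in (3) is $1-s_i$ for $l=i$, is $1-s_j$ for $l=j$, and is $0$ otherwise. □

Now let the topics overlap. The *core* of an ε-separable model is the 0-separable model that keeps only the primary coins. Its attributes are $A^\circ=T_iX_{iA}$ for $A\in U_i$, and $A^\circ=\emptyset$ if $A$ lies in no $U_i$. Thus $A^\circ\subseteq A$. The probe distance $d^\circ$ of the core is given by Theorems 1 and 2.

A model should behave like its core if attributes are seldom produced by the wrong topic. To measure this, put

$$\Delta=\min_{i,\;A\in U_i}s_i\,q(i,A),\qquad \lambda=\max_{C\in U}\sum_{j:\,C\notin U_j}s_j\,q(j,C),\qquad \eta=\frac{\lambda}{\Delta}.$$

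Here $\Delta$ is the *distinctiveness* of [2], and $\eta$ is defined when $\Delta>0$.

LEMMA 2. *In an ε-separable topic model with $\Delta>0$, every primary attribute $A$ and every attribute $C$ satisfy*

$$0\le P(C\mid A)-(1-\eta)P(C^\circ\mid A^\circ)\le2\eta.$$

PROOF. The union bound gives $P(C\setminus C^\circ)\le\lambda$, and $P(A)\ge P(A^\circ)\ge\Delta$. Hence $P(C\setminus C^\circ\mid A)\le\eta$. In the same way, $\delta=P(A\setminus A^\circ\mid A)\le\eta$.

Put $c=P(C^\circ\mid A^\circ)$, so that $P(A^\circ C^\circ\mid A)=(1-\delta)c$. The inclusions

$$A^\circ C^\circ\subseteq AC\subseteq A^\circ C^\circ\cup(A\setminus A^\circ)\cup(C\setminus C^\circ)$$

give

$$(1-\delta)c\le P(C\mid A)\le(1-\delta)c+\delta+\eta.$$

Subtract $(1-\eta)c$ throughout and use $0\le(\eta-\delta)c\le\eta-\delta$. □

THEOREM 3. *In an ε-separable topic model with $\Delta>0$, any two distinct primary attributes satisfy*

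$$\Bigl|\,d(A,B)-|1-\eta|\,d^\circ(A,B)\Bigr|\le2|U|\eta.$$

*If $A$ and $B$ have the same topic, then*

$$d(A,B)\le\frac{2|U|\lambda}{\Delta}\le\frac{2|U|\,\varepsilon}{\Delta}\sum_{j=1}^k s_jw(j). \tag{5}$$

PROOF. Apply Lemma 2 to $A$ and to $B$. Both errors lie in $[0,2\eta]$, so $P(C\mid A)-P(C\mid B)$ is within $2\eta$ of

$$(1-\eta)\bigl(P(C^\circ\mid A^\circ)-P(C^\circ\mid B^\circ)\bigr).$$

Taking absolute values and summing over the probes gives the first claim. Within a topic, $d^\circ(A,B)=0$ by Lemma 1. Finally, $q(j,C)\le\varepsilon w(j)$ for $C\notin U_j$, so $\lambda\le\varepsilon\sum_js_jw(j)$. □

Lemma 3 of [2] states the bound $2|U|k\varepsilon/\Delta$. This follows from (5) whenever $\lambda\le k\varepsilon$, for example when every non-primary probability $q(j,C)$ is at most $\varepsilon$. Section 5 shows that ε-separability alone is not enough.

Since Theorem 3 also bounds distances from below, it gives a condition under which the clustering succeeds.

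COROLLARY 1. *Consider an ε-separable model with pairwise independent topics and $\Delta>0$, in which the sets $U_i$ are nonempty and cover $U$. Put*

$$g=\min_{i,\;A\in U_i}\,(1-s_i)\sum_{C\in U_i\setminus\{A\}}q(i,C),$$

*and suppose that $(1-\eta)g>2|U|\eta$. Then almost surely, for all large $n$, single-linkage clustering of $d_n$ into $k$ clusters returns $U_1,\dots,U_k$.*

PROOF. Let $t=(1-\eta)g$; the hypothesis forces $\eta<1$. Within a topic, $d\le2|U|\eta<t$. Between topics, (4) applied to the core gives $d^\circ\ge2g$, so $d\ge2t-2|U|\eta>t$. By (2), these finitely many strict comparisons with $t$ almost surely hold for $d_n$ when $n$ is large. Single linkage then completes every $U_i$ before joining two of them. □

## 5. COUNTEREXAMPLES

The following models show why Theorems 2 and 3 must differ from the corresponding statements in [2].

**Unequal topic probabilities.** Lemma 2 and Theorem 2 of [2] print (4) with the factor $1-s_i$ in both terms, evidently by misprint. Take $U_1=\{A,A'\}$ and $U_2=\{B,B'\}$, with primary probabilities $1$ and all others $0$. For independent topics with $s_1=1/2$ and $s_2=1/4$ we get $d(A,B)=5/4$, while the printed expression equals $1$.

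**Dependent topics.** Theorem 2 of [2] asserts the formula for all varying-probability models. Keep the same $q$. If $\bar s$ is uniform on $\{(0,0),(1,1)\}$, all four columns are equal and $d(A,B)=0$. If $\bar s$ is uniform on $\{(1,0),(0,1)\}$, then $d(A,B)=2$. Each coordinate of $\bar s$ has the same distribution in the two models. So no formula using only $q$ and these marginal distributions can hold in general.

**A heavy topic.** Take independent topics with $s_1=s_2=1/2$, and let $U_1=\{A,B\}$ and $U_2=\{C_1,\dots,C_{99}\}$. Let all primary probabilities and $q(2,A)$ equal $1$, and let the rest be $0$. As $w(2)=100$, the model is $0.01$-separable, and $\Delta=1/2$.

Here $A=T_1\cup T_2$, $B=T_1$, and every $C_m$ equals $T_2$. Therefore

$$d(A,B)=99\left(\tfrac23-\tfrac12\right)=16.5,$$

whereas the bound $2|U|k\varepsilon/\Delta$ in Lemma 3 of [2] is $8.08$.

## 6. RELATED WORK

The models, the algorithm and the statement of the main theorem are due to Bingham et al. [2]. They took the probe distance from Das et al. [3] and ε-separability from Papadimitriou et al. [7]. A follow-up paper [8] studies lift statistics in the same model; we have not been able to compare its text with ours.

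The proof in [2] argues that the distance vanishes for each fixed $\bar s$, and hence for the mixture. This step needs justification, because mixing does not in general preserve equality of conditional probabilities. For instance, let $A=C=1$ with $B$ a fair coin in one distribution, and let $B=1$, $C=0$ with $A$ a fair coin in another. Each has $P(C\mid A)=P(C\mid B)$, but in their even mixture the two values are $2/3$ and $1/3$.

Written out in full, that route has three steps:

1. For fixed $\bar s$, compute $P(C\mid A)$ separately for probes inside and outside the topic of $A$, using the independence of the topics.
2. Show by Bayes' rule that $\bar s$ has the same distribution given $A$ as given $B$.
3. Average over those $\bar s$ for which the conditional probabilities exist.

Step 2 works because $q(i,A)$ cancels. Our proof applies this cancellation directly to the probe, so the computation, the case distinction and the averaging all disappear.

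The cancellation itself is not new. It is the "selected completely at random" argument of Elkan and Noto [4], with $T_i$ as the positive class and $A$ as the event of being labeled. Its closest counterpart in topic modeling is due to Arora et al. [1]. For multinomial admixture models, they show that conditioning on an anchor word equals conditioning on its topic. They also express the conditional distributions for other words as convex combinations, and Lemma 2 is in that spirit. None of these results is assumed in our proofs.

Halpern et al. [5] use anchors in noisy-or models with dependent latent variables, and point out the connection to [4]. Lin and Xu [6] study the identifiability of Boolean factor models without anchors.

## 7. CONCLUSIONS

The main theorem of [2] rests on one fact: in a 0-separable model, an attribute is its topic thinned by an independent coin. The joint distribution of the topics plays no part. It does matter for the distances between topics, as (3) shows. For overlapping topics with positive distinctiveness, the ratio $\lambda/\Delta$ controls the departure from the 0-separable case.

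The condition in Corollary 1 is only sufficient. We have not determined the largest overlap that the probe algorithm can tolerate.
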